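# Learning All Binary Perceptrons from the Same Examples

Claude

*Autonomous unpublished manuscript*

Majority rule is known to recover any one binary perceptron on $n$ inputs from about $\pi n\log n$ random examples. We ask when the same examples serve all $2^n$ targets. There is a sharp threshold at $\kappa^2n^2$ examples, where $\kappa$ is the ground state energy of the Ising spin glass with arcsine covariance, and $0.91<\kappa^2<2$. For odd $n$, no local learning rule succeeds with high probability below this threshold, although $\mathcal O(n^{3/2})$ examples determine every target. Consistency of majority rule for all targets is lost abruptly at $\sqrt n/\kappa$ examples and regained at $\kappa^2n^2$. Even a designed sample must contain $n^{2-o(1)}$ examples. Equivalently, majority rule can shatter only $n^{1/2+o(1)}$ points.

## 1. INTRODUCTION

Let $\mathbb B=\{-1,1\}$. A binary perceptron $\mathbf w\in\mathbb B^n$ gives an input $\mathbf u\in\mathbb B^n$ the label $\operatorname{sgn}\langle\mathbf w,\mathbf u\rangle$, where $\operatorname{sgn}0=1$. Regard a sample $\mathbf u^1,\dots,\mathbf u^m$ as the rows of an $m\times n$ matrix $U$, so that the target $\mathbf w$ produces the label vector
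$$\mathbf y(\mathbf w)=\operatorname{sgn}(U\mathbf w).$$
Majority rule [22], also called the clipped Hebb rule, sets each weight by a vote of the labelled examples. Its vector of tallies and its hypothesis are
$$\mathbf G(\mathbf w)=U^{T}\mathbf y(\mathbf w),\qquad \mathbf T(\mathbf w)=\operatorname{sgn}\mathbf G(\mathbf w).$$

Fang and Venkatesh [9] proved that, for a fixed target and uniformly random examples, the event $\mathbf T(\mathbf w)=\mathbf w$ has a sharp threshold at $m=\pi n\log n$. This is within a logarithmic factor of the $1.45n$ examples that suffice to determine the target [14]. They also described a failure of monotonicity: the hypothesis agrees with the training labels when $m$ is below $n/(\pi\log n)$ or above $\pi n\log n$, but not in between (see also [10]).

In these results the target is chosen before the sample is drawn. They do not cover a target that depends on the inputs, or a fixed battery of inputs intended to read off the weights of any perceptron presented to it. Call $U$ *universal* if $\mathbf T(\mathbf w)=\mathbf w$ for every $\mathbf w\in\mathbb B^n$. The computation in [9, Proposition 1] shows that the whole cube is such a sample. How large must a universal sample be?

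Hoeffding's inequality and a union bound over the targets show that $(\pi\log2+o(1))n^2\approx2.18n^2$ random examples suffice. The lower bounds previously available are, to our knowledge, $\pi n\log n$ for random samples and the counting bound $n$ for arbitrary ones. We show that the union bound has the right exponent, even for designed samples, and the wrong constant. We determine the constant for random samples, and we locate both consistency thresholds for the simultaneous problem.

Guarantees for all signals at once are familiar in one-bit compressed sensing, from which we borrow the word "universal" [1]. Plan and Vershynin [19] prove uniform *approximate* recovery from Gaussian examples for a correlation estimator which, on the cube, is majority rule. The results of Jacques *et al.* [11] imply that $\mathcal O(n^{3/2}\log n)$ Gaussian examples distinguish all binary targets. Mazumdar and Sangwan [15] study exact recovery of a single sparse binary target by a correlation estimator.

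Our constant comes from a different line of work. Dembo, Montanari, and Sen [8] expressed extremal cuts of random graphs through a spin glass. Jones *et al.* [12] did the same for random constraints of bounded arity, and found that the covariance of the spin glass is the noise stability of the predicate. We use this principle for a majority predicate on all the variables, whose limiting noise stability is $(2/\pi)\arcsin$.

Section 2 lists the tools. Section 3 recasts universality as a comparison between two sums, and Section 4 supplies the estimates for random samples. The threshold and its optimality among local rules are proved in Section 5. Section 6 treats consistency, and Section 7 treats designed samples.

## 2. PRELIMINARIES

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\circ$ is the componentwise product. For a set $A$ of indices, $x_A=\prod_{j\in A}x_j$. The letters $c,C$ denote positive constants that may change from line to line, and $a\ll b$ means $a=o(b)$. A *random sample* has independent entries, uniform on $\mathbb B$. The sample size $m$ depends on $n$, and "with high probability" means with probability tending to one as $n\to\infty$.

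Besides the classical central and local limit theorems, we use the following results.

**Fact 1** (Atoms of a random walk). A sum of $N\ge1$ independent $\mathbb B$-valued variables with means in $[-\frac12,\frac12]$ takes each value with probability at most $C/\sqrt N$.

**Fact 2** (Concentration [5]). If $N$ is binomial with parameters $m,p$, then
$$\mathbb P\{|N-mp|\ge t\}\le2\exp\left(-\frac{t^2}{2mp+2t/3}\right).$$
If $Z$ is a function of $m$ independent variables, and changing any one of them changes $Z$ by at most $2$, then $\mathbb P\{|Z-\mathbb EZ|\ge t\}\le2e^{-t^2/2m}$.

**Fact 3** (Gaussian comparison [7]). If the covariances of two centred Gaussian vectors $X,Y$, indexed by a finite set $V$, differ entrywise by at most $\delta$, then
$$|\mathbb E\max X-\mathbb E\max Y|\le2\sqrt{\delta\log|V|}.$$

**Fact 4** (The Parisi formula [17, 21]). Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $H$ be a centred Gaussian process on $\mathbb B^d$ with covariance $\xi(\langle\sigma,\sigma'\rangle/d)$. For each $\beta>0$, the quantity
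$$\frac1d\,\mathbb E\log\sum_\sigma e^{\beta\sqrt d\,H(\sigma)}$$
converges as $d\to\infty$. Its limit $\mathcal P(\beta^2\xi)$ is the value of Parisi's variational problem.

**Fact 5** (Rounding [13, 20]). If $U\in[-1,1]^{m\times n}$ with $m\le n$, then for every $\mathbf x\in[-1,1]^n$ there is a $\mathbf w\in\mathbb B^n$ with $\|U(\mathbf x-\mathbf w)\|_\infty\le C\sqrt m$.

**Fact 6** (Hypercontractivity [16]). A polynomial $f$ of degree $k$ in independent uniform signs satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.

**Fact 7** (Bernstein's polynomial inequality). A real polynomial $f$ of degree at most $D$ satisfies $|f'(0)|\le(D/r)\max_{[-r,r]}|f|$.

## 3. UNIVERSAL SAMPLES

Fix a component $i$. Let $\mathbf v\in\mathbb B^{n-1}$ list the other components of the target, and put $z_\alpha(\mathbf v)=\sum_{j\ne i}u_j^\alpha w_j$. For integers $z$, let $\chi(z)$ be the indicator of $z\in\{-1,0\}$, and let $\psi(z)=(1-\chi(z))\operatorname{sgn}z$. Then
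$$\operatorname{sgn}(z+b)=\psi(z)+b\chi(z)\qquad(b\in\mathbb B).\tag{1}$$
Taking $b=w_iu_i^\alpha$ gives
$$G_i(\mathbf w)=S_i(\mathbf v)+w_iN_i(\mathbf v),\tag{2}$$
where
$$S_i(\mathbf v)=\sum_\alpha u_i^\alpha\psi(z_\alpha(\mathbf v)),\qquad N_i(\mathbf v)=\sum_\alpha\chi(z_\alpha(\mathbf v)).$$
Thus $N_i$ counts the examples whose labels depend on $w_i$, all of which vote correctly. The sum $S_i$ is the net vote of the other examples.

Say that majority rule *shatters* $U$ if it reproduces every labelling, that is, if $\operatorname{sgn}(U\operatorname{sgn}(U^T\mathbf y))=\mathbf y$ for all $\mathbf y\in\mathbb B^m$.

**PROPOSITION 1.** (a) *$U$ is universal if and only if $-N_i(\mathbf v)\le S_i(\mathbf v)<N_i(\mathbf v)$ for all $i$ and $\mathbf v$.*

(b) *A universal sample has $m\ge n$.*

(c) *Majority rule shatters $U$ if and only if $U^T$ is universal.*

*Proof.* For (a), set $w_i=1$ and $w_i=-1$ in (2). For (b), distinct targets must have distinct label vectors. For (c), the two defining identities coincide. ∎

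EXAMPLE. *The counting bound can be attained.* Take $n=3$ and the examples $(++-)$, $(+-+)$, $(-++)$. The target $(+++)$ gives the tallies $(1,1,1)$, and the target $(++-)$ gives $(1,1,-3)$. Both are recovered. Permutation and negation account for the other six targets, so this sample is universal. Section 7 shows that nothing comparable happens for large $n$.

For a random sample, $N_i(\mathbf v)$ is binomial with parameters $m$ and
$$p=2^{-(n-1)}\binom{n-1}{\lfloor(n-1)/2\rfloor}\sim\sqrt{\frac2{\pi n}}.$$
The main task is to compare $mp$ with the extreme values of $S_i$.

## 4. THREE LEMMAS

The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence there is a centred Gaussian process $H_d$ on $\mathbb B^d$ with
$$\mathbb EH_d(\sigma)H_d(\sigma')=\arcsin\frac{\langle\sigma,\sigma'\rangle}d.$$

**LEMMA 1.** *The limit*
$$\kappa=\lim_{d\to\infty}\frac1{\sqrt d}\,\mathbb E\max_\sigma H_d(\sigma)$$
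*exists, and $0.91<\kappa^2<2$. If $\xi_K$ is the Taylor polynomial of $\arcsin$ of degree $K$, then*
$$\kappa=\lim_{K\to\infty}\lim_{\beta\to\infty}\beta^{-1}\mathcal P(\beta^2\xi_K).$$

*Proof.* For any $2^d$ real numbers $x_\sigma$,
$$0\le\beta^{-1}\log\sum_\sigma e^{\beta x_\sigma}-\max_\sigma x_\sigma\le d/\beta.\tag{3}$$
By (3) and Fact 4, the normalised expected maximum for the covariance $\xi_K$ converges to $\lim_\beta\beta^{-1}\mathcal P(\beta^2\xi_K)$. Since $\xi_K\to\arcsin$ uniformly on $[-1,1]$, Fact 3 gives the existence of $\kappa$ and the formula.

For the upper bound, write $\sqrt d\,H_d(\sigma)=\sum_jg_j\sigma_j+\sqrt d\,H'(\sigma)$. Here the $g_j$ are independent standard normals, and $H'$ is an independent Gaussian process of variance $\pi/2-1$. Use (3) with $\beta=1$, and apply Jensen's inequality to $H'$. As $t\mapsto\log\cosh\sqrt t$ is concave,
$$\kappa\le\mathbb E\log(2\cosh g_1)+\frac{\pi-2}4\le\log(2\cosh1)+\frac{\pi-2}4<1.413<\sqrt2.$$

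For the lower bound we use the sequential choice of spins from [2]. The covariance depends only on $\sigma\circ\sigma'$, so $H_d(\sigma)=\sum_Ag_A\sigma_A$ with independent centred Gaussian coefficients. If $R$ is a sum of $d-j$ uniform signs, then
$$\nu_j:=\sum_{\max A=j}\operatorname{Var}g_A=\frac12\,\mathbb E\left[\arcsin\frac{j+R}d-\arcsin\frac{j-2+R}d\right]\ge\frac1d\arcsin'\left(\frac{j-1}d\right),$$
by convexity of $\arcsin'$. Choose $\sigma_1,\sigma_2,\dots$ in turn, making the sum of the terms with $\max A=j$ nonnegative at step $j$. That sum has expectation $\sqrt{2\nu_j/\pi}$. Therefore
$$\kappa\ge\sqrt{2/\pi}\int_0^1(1-t^2)^{-1/4}\,dt>0.955.\qquad∎$$

We shall need the extremes of $S_i$ over smaller families of targets as well as over the whole cube. Split the indices $j\ne i$ into $d$ blocks whose sizes differ by at most one. Let $V_d$ consist of the $2^d$ vectors $\mathbf v$ that are constant on each block.

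**LEMMA 2.** *Let $1\ll d\ll m$, and suppose that either $d=n-1$ or $d\ll n$. Fix $\eta>0$. There is a $c=c(\eta)>0$ such that, for large $n$, a random sample satisfies*
$$\Big|\max_{\mathbf v\in V_d}\big(\pm S_i(\mathbf v)\big)-\kappa\sqrt{2md/\pi}\Big|\le\eta\sqrt{md},\qquad\max_{\mathbf v\in V_d}|N_i(\mathbf v)-mp|\le\eta\sqrt{md},$$
*for both signs, with probability at least $1-e^{-cd}$.*

*Proof.* Take $t=\eta\sqrt{md}$ in the binomial bound of Fact 2. Since $p\to0$ and $d\ll m$, the bound is $e^{-\omega(d)}$. A union bound over $V_d$ proves the assertion about $N_i$.

Negating column $i$ negates $S_i$, so we need only treat the plus sign. One example changes $\max S_i$ by at most $2$. By Fact 2, it remains to prove
$$\mathbb E\max_{V_d}S_i=(\kappa+o(1))\sqrt{2md/\pi}.\tag{4}$$

The vector $S_i$, indexed by $V_d$, is a sum of independent, identically distributed, centred vectors $X_\alpha(\mathbf v)=u_i^\alpha\psi(z_\alpha(\mathbf v))$. Consider any sequence of pairs with $\langle\mathbf v,\mathbf v'\rangle/(n-1)\to\rho$. Then $(z_\alpha(\mathbf v),z_\alpha(\mathbf v'))/\sqrt n$ converges in law to a pair of standard normals $g,g'$ with correlation $\rho$. Consequently
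$$\mathbb EX_\alpha(\mathbf v)X_\alpha(\mathbf v')\to\mathbb E[\operatorname{sgn}g\operatorname{sgn}g']=\frac2\pi\arcsin\rho.$$
By compactness, this approximation is uniform over pairs. Identifying $V_d$ with $\mathbb B^d$ changes normalised inner products by at most $d/(n-1)$, and not at all if $d=n-1$. Let $Y_1,\dots,Y_m$ be independent centred Gaussian vectors with the covariance of $X_1$. Fact 3 and Lemma 1 show that $\mathbb E\max\sum_\alpha Y_\alpha$ equals the right side of (4).

We now replace the $X_\alpha$ by the $Y_\alpha$ one at a time. This is Lindeberg's method; compare [6] for universality in spin glasses. Set $\beta=(d/m)^{1/3}\le1$ and
$$F(x)=\beta^{-1}\log\sum_{\mathbf v}e^{\beta x(\mathbf v)}.$$
Fix $x$, let $Z$ be $X_\alpha$ or $Y_\alpha$, and let $[\,\cdot\,]_t$ denote the average over $\mathbf v$ with weights proportional to $e^{\beta(x+tZ)(\mathbf v)}$. The third derivative of $F(x+tZ)$ in $t$ is $\beta^2[(Z-[Z]_t)^3]_t$. For $0\le t\le1$, the inequalities of Jensen and Hölder bound its absolute value by
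$$8\beta^2[|Z|^3]_t\le8\beta^2[|Z|^3e^{|Z|}]_0\,[e^{|Z|}]_0\le48\beta^2[e^{3|Z|}]_0.$$
The weights in $[\,\cdot\,]_0$ do not depend on $Z$. Each $Z(\mathbf v)$ is either bounded by $1$ or Gaussian with variance at most $1$. The last expression therefore has expectation at most $C\beta^2$.

The first two derivatives at $t=0$ have the same expectations for both choices of $Z$. Thus each replacement changes the expectation of $F$ by at most $C\beta^2$. Together with (3), this gives
$$\Big|\mathbb E\max\sum_\alpha X_\alpha-\mathbb E\max\sum_\alpha Y_\alpha\Big|\le Cm\beta^2+d/\beta=\mathcal O(m^{1/3}d^{2/3})\ll\sqrt{md}.$$
This proves (4). ∎

The last lemma is a crude form of the first moment estimates in [4, 14], recorded with the dependence on $m$ that we need.

**LEMMA 3.** *If $m\ge Cn$, the probability that a given target shares its label vector with another perceptron is at most $ne^{-cm/\sqrt n}$. In particular, $\mathcal O(n^{3/2})$ random examples distinguish all targets with high probability.*

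*Proof.* Two perceptrons at Hamming distance $h\ge1$ have inner products $A+B$ and $A-B$ with a random input, where $A,B$ are independent simple random walks of $n-h$ and $h$ steps. Their labels differ when $-|B|\le A<|B|$.

Put $\ell=\lceil\sqrt h/2\rceil$. The Paley–Zygmund inequality gives $\mathbb P\{|B|\ge\ell\}\ge c$. The interval $[-\ell,\ell)$ contains $\ell$ integers of the parity of $A$, each at least as likely as any value outside it. By Chebyshev's inequality, three quarters of the mass of $A$ lies on at most $3\sqrt n$ values. Hence $\mathbb P\{-\ell\le A<\ell\}\ge\ell/(4\sqrt n)$, and the labels differ with probability at least $c_0\sqrt{h/n}$.

Since $\binom nh\le(en/h)^h\le e^{2\sqrt{hn}}$, the probability in the lemma is at most
$$\sum_{h=1}^n\exp\big(2\sqrt{hn}-c_0m\sqrt{h/n}\big)\le ne^{-c_0m/(2\sqrt n)}$$
for $m\ge4n/c_0$. The second assertion follows by summing over the targets. ∎

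## 5. UNIVERSAL GENERALISATION

The reliable votes number about $m\sqrt{2/\pi n}$, while the worst target musters about $\kappa\sqrt{2mn/\pi}$ votes against them. The two quantities balance at $m=\kappa^2n^2$.

**THEOREM 1.** *Let $U$ be a random sample, and fix $0<\zeta<1$.*

1. (Necessity). *If $m\le(1-\zeta)\kappa^2n^2$, then $\mathbb P\{U\text{ is universal}\}\to0$.*
2. (Sufficiency). *If $m\ge(1+\zeta)\kappa^2n^2$, then $\mathbb P\{U\text{ is universal}\}\to1$.*

*Proof.* Under the hypothesis of part 2,
$$mp\ge(\sqrt{1+\zeta}-o(1))\,\kappa\sqrt{2mn/\pi}.$$
Apply Lemma 2 with $d=n-1$ and small $\eta$ to every component. With probability at least $1-ne^{-cn}$, we have $|S_i(\mathbf v)|<N_i(\mathbf v)$ for all $i$ and $\mathbf v$. Proposition 1(a) then applies.

For part 1 we may assume $m\ge n$. Choose
$$d=\begin{cases}\lceil mn^{-3/4}\rceil,&n\le m\le n^{8/5},\\ n-1,&m>n^{8/5}.\end{cases}\tag{5}$$
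The hypotheses of Lemma 2 hold in each range, and
$$mp\le(\sqrt{1-\zeta}+o(1))\,\kappa\sqrt{2md/\pi},\qquad d\ll m/\sqrt n.\tag{6}$$
Indeed, in the first range $\sqrt{md}\ge mn^{-3/8}\gg mp$, and in the second the bound on $mp$ is the hypothesis on $m$. For small $\eta$, Lemma 2 shows that with high probability some $\mathbf v\in V_d$ has
$$S_1(\mathbf v)+N_1(\mathbf v)\le mp-\kappa\sqrt{2md/\pi}+2\eta\sqrt{md}<0.$$
By (2), majority rule gets the first weight of the target $(1,\mathbf v)$ wrong. ∎

By Lemma 3, exhaustive search needs fewer examples by a factor of at least $c\sqrt n$. Could a cleverer vote recover any of this loss? Call a rule *local* if its $i$th output is $f_i(\mathbf c_i,\mathbf y)$, where $\mathbf c_i$ is column $i$ of $U$ and $\mathbf y$ is the label vector. The functions $f_i$ are arbitrary and may depend on $m$ and $n$.

**THEOREM 2.** *Fix $0<\zeta<1$, let $n\to\infty$ through odd values, and let $m\le(1-\zeta)\kappa^2n^2$. Every local rule recovers all targets from a random sample with probability at most $\frac12+o(1)$.*

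*Proof.* Again we may assume $m\ge n$. We select a target from the data in such a way that its first weight is almost invisible to $f_1$.

Let $a_\alpha(\mathbf v)=u_1^\alpha\,y_\alpha(1,\mathbf v)$ be the vote of example $\alpha$ on the first weight. It is a sign with mean $p$. Define
$$Z_t=\min_{\mathbf v\in\mathbb B^{n-1}}\sum_{\alpha\le t}(a_\alpha(\mathbf v)-p).$$
Then $Z_0=0$ and $|Z_t-Z_{t-1}|\le2$. Put $m'=\lfloor(1-\zeta/2)m\rfloor$ and apply Lemma 2 to the first $m'$ examples, with $d$ as in (5). By (6), $Z_{m'}\le-mp$ with high probability.

Let $\tau$ be the first $t\le m'$ with $Z_t\le-mp$, or $m'$ if there is none. Let $\mathbf v^*$ be the lexicographically first minimiser at time $\tau$, and put $\mathbf w^*=(1,\mathbf v^*)$. Then
$$G_1(\mathbf w^*)=(Z_\tau+mp)+\sum_{\alpha>\tau}(a_\alpha(\mathbf v^*)-p).$$
With high probability the first term lies in $[-2,0]$. Given $\tau$ and the first $\tau$ examples, the second term is a centred walk of at least $\zeta m/2$ independent steps. The total lies in the symmetric lattice $m+2\mathbb Z$. By the local limit theorem, the laws of $G_1(\mathbf w^*)$ and $-G_1(\mathbf w^*)$ are at total variation distance $o(1)$.

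Now carry out this selection with the examples read in an independent, uniformly random order. The vote vector $\mathbf a=(a_\alpha(\mathbf v^*))_\alpha$, listed in the original order, is uniform given its sum. Thus the laws of $\mathbf a$ and $-\mathbf a$ are also at distance $o(1)$. Since $n$ is odd, $a_\alpha(\mathbf v)=\operatorname{sgn}\langle(1,\mathbf v),u_1^\alpha\mathbf u^\alpha\rangle$. The vectors $u_1^\alpha\mathbf u^\alpha$ are independent of $\mathbf c_1$, and therefore so is $\mathbf a$.

The targets $\pm\mathbf w^*$ have label vectors $\pm\mathbf c_1\circ\mathbf a$. Recovering both requires
$$f_1(\mathbf c_1,\mathbf c_1\circ\mathbf a)=1\quad\text{and}\quad f_1(\mathbf c_1,-\mathbf c_1\circ\mathbf a)=-1.$$
Replacing $\mathbf a$ by $-\mathbf a$ turns this event into a disjoint event whose probability differs by $o(1)$. Its probability is therefore at most $\frac12+o(1)$. ∎

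## 6. UNIVERSAL CONSISTENCY

A weaker demand is that the hypothesis agree with the training labels, whatever the target. Let $\mathcal C$ be the event that $\mathbf y(\mathbf T(\mathbf w))=\mathbf y(\mathbf w)$ for all $\mathbf w\in\mathbb B^n$. This event has two thresholds, which are exchanged by transposing the sample.

**THEOREM 3.** *Let $U$ be a random sample, and fix $0<\zeta<1$.*

1. *If $m\le(1-\zeta)\sqrt n/\kappa$ or $m\ge(1+\zeta)\kappa^2n^2$, then $\mathbb P(\mathcal C)\to1$.*
2. *If $(1+\zeta)\sqrt n/\kappa\le m\le(1-\zeta)\kappa^2n^2$, then $\mathbb P(\mathcal C)\to0$.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

The event $\mathcal C$ occurs if $U$ is universal. By Proposition 1(c), it also occurs if $U^T$ is universal. Part 1 therefore follows from Theorem 1 when $m\to\infty$. If $m$ is constant, apply Proposition 1(a) to $U^T$. There are finitely many conditions, and in each of them the law of large numbers sends $S_i/n$ to zero and $N_i/n$ to a positive constant.

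For part 2 we consider three cases.

*Case 1: $m\ll n$.* Here $m\to\infty$ and $n\le(1+\zeta)^{-2}\kappa^2m^2$. By Theorem 1 for $U^T$, with high probability majority rule fails to reproduce some labelling. It is enough to show that every labelling comes from a target.

For a unit vector $\mathbf a\in\mathbb R^m$, Khintchine's inequality gives $\mathbb E\|U^T\mathbf a\|_1\ge n/\sqrt2$. Symmetrisation and contraction [5] give
$$\mathbb E\sup_{\|\mathbf a\|_2=1}\Big|\|U^T\mathbf a\|_1-\mathbb E\|U^T\mathbf a\|_1\Big|\le4\,\mathbb E\Big\|\sum_j\mathbf c_j\Big\|_2\le4\sqrt{mn}\ll n.$$
So with high probability $\|U^T\mathbf a\|_1\ge\frac n2\|\mathbf a\|_2$ for all $\mathbf a$. For any $\mathbf y\in\mathbb B^m$, the minimax theorem then yields
$$\max_{\mathbf x\in[-1,1]^n}\min_\alpha y_\alpha\langle\mathbf u^\alpha,\mathbf x\rangle=\min_{\mathbf a\ge0,\ \|\mathbf a\|_1=1}\|U^T(\mathbf y\circ\mathbf a)\|_1\ge\frac n{2\sqrt m}\gg\sqrt m.$$
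By Fact 5, a maximiser can be rounded to a target with labels $\mathbf y$.

*Case 2: $m/n\to\lambda\in(0,\infty)$.* We show that the single target $\mathbf 1=(1,\dots,1)$ causes inconsistency. Fix an integer $k$, set aside the first $k$ examples, and put
$$\mathbf h=\sum_{\alpha>k}y_\alpha\mathbf u^\alpha,\qquad\bar{\mathbf w}=\operatorname{sgn}\mathbf h.$$
Each vote $y_\alpha u_j^\alpha$ has mean $p$, and the product of two distinct votes of the same example has mean zero. Hence, for $j\ne l$, the pair $(h_j,h_l)/\sqrt m$ converges to two independent normals of mean $\sqrt{2\lambda/\pi}$ and variance $1$. By exchangeability and Chebyshev's inequality,
$$\langle\bar{\mathbf w},\mathbf 1\rangle/n\to2\Phi(\sqrt{2\lambda/\pi})-1<1\tag{7}$$
in probability.

To restore the first $k$ examples, define, for $\alpha\le k$ and a fixed $\mathbf b\in\mathbb B^k$,
$$\Delta_\alpha(\mathbf b)=\sum_ju_j^\alpha\Big[\operatorname{sgn}\Big(h_j+\sum_{\gamma\le k}b_\gamma u_j^\gamma\Big)-\operatorname{sgn}h_j\Big].$$
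Given $\mathbf h$, the summands are independent, are bounded by $2$, and vanish unless $|h_j|\le k$. By Fact 1, the conditional variance has expectation $\mathcal O(k\sqrt n)$. By (1), the conditional mean is $b_\alpha\mu$, where
$$\mu=\sum_j\mathbb E[\chi(h_j+R)\mid\mathbf h]$$
and $R$ is an independent sum of $k-1$ uniform signs. Fact 1 also gives $\mathbb E\mu\le C_\lambda\sqrt n$ for large $n$, with $C_\lambda$ independent of $k$.

Fix $A>0$. By the inequalities of Markov and Chebyshev, all $k2^k$ quantities $|\Delta_\alpha(\mathbf b)|$ are at most $(A+1)\sqrt n$, except with probability at most $C_\lambda/A+o(1)$. When they are, we may take $\mathbf b=(y_1,\dots,y_k)$ to obtain
$$|\langle\mathbf T(\mathbf 1)-\bar{\mathbf w},\mathbf u^\alpha\rangle|\le(A+1)\sqrt n\qquad(\alpha\le k).$$
Example $\alpha$ is then misclassified whenever
$$\langle\mathbf 1,\mathbf u^\alpha\rangle\ge0\quad\text{and}\quad\langle\bar{\mathbf w},\mathbf u^\alpha\rangle<-(A+1)\sqrt n.$$
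Given $\mathbf h$, these $k$ events are independent. By (7) and the central limit theorem, their common conditional probability converges in probability to some $q>0$ depending only on $\lambda$ and $A$. Thus
$$\limsup\mathbb P(\mathcal C)\le C_\lambda/A+(1-q)^k.$$
Let $k\to\infty$ and then $A\to\infty$.

*Case 3: $m\gg n$.* Take $d$ as in (5). The proof of Theorem 1 shows that, with high probability, one of the $2^d$ targets $(1,\mathbf v)$ with $\mathbf v\in V_d$ is not recovered. By Lemma 3 and (6), the probability that any of these targets shares its labels with another perceptron is at most $2^dne^{-cm/\sqrt n}\to0$. The wrong hypothesis must therefore be inconsistent. ∎

## 7. DESIGNED SAMPLES

The votes that make up $S_i$ cancel exactly when the sample is the whole cube. One might hope that a Hadamard matrix, a code, or some other small design would make them cancel far better than chance. No design can lower the exponent.

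**THEOREM 4.** *For every $\varepsilon>0$ and all sufficiently large $n$, every universal sample in $\mathbb B^n$ has at least $n^{2-\varepsilon}$ examples. Consequently, the largest sample in $\mathbb B^n$ that majority rule shatters has size $n^{1/2+o(1)}$.*

*Remark.* Without clipping, the Hebb rule $\mathbf w=U^T\mathbf y$ shatters any set of orthogonal examples, and hence $n$ examples whenever a Hadamard matrix of order $n$ exists. Clipping reduces this number essentially to its square root.

The proof extends the tallies to the solid cube. Universality makes the extension small, and hence makes its directional derivatives small. We then construct directions in which the derivatives are large. The first step resembles Pisier's logarithmic bound for the Rademacher projection [18]. The second uses entrywise powers of a Gram matrix, as in Welch [23] and Alon [3].

Throughout this section, $U$ is universal and $n\le m\le n^2$. Let $M(\mathbf x)=\sum_A\widehat M_{|A|}x_A$ be the multilinear polynomial equal to $\operatorname{sgn}\sum_jx_j$ on $\mathbb B^n$, and set
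$$G_i(\mathbf x)=\sum_\alpha u_i^\alpha M(\mathbf u^\alpha\circ\mathbf x).$$
For $\mathbf x\in[-1,1]^n$, this is the expected tally for a random target whose components are independent with means $x_j$. By (2) and Proposition 1(a), $|G_i|\le2N_i$ at every vertex. Fact 1 therefore gives
$$|G_i(\mathbf x)|\le Cm/\sqrt n\qquad(\|\mathbf x\|_\infty\le\tfrac12).\tag{8}$$
We measure directions by the norm $\|\mathbf s\|_U=\max\{\|\mathbf s\|_\infty,\ \|U\mathbf s\|_\infty/\sqrt n\}$.

**LEMMA 4.** *If $\|\mathbf x\|_\infty\le\frac14$, then for all $\mathbf s\in\mathbb R^n$,*
$$|\langle\nabla G_i(\mathbf x),\mathbf s\rangle|\le C\,\frac{m\log n}{\sqrt n}\,\|\mathbf s\|_U.$$

*Proof.* Assume $\|\mathbf s\|_U=1$ and put $\varphi(t)=G_i(\mathbf x+t\mathbf s)$. We first bound $\varphi$ on the complex disc $|t|\le\frac14$.

By the discrete Fourier transform, $\operatorname{sgn}r=\sum_{l=0}^{2n}a_le^{\mathrm i\theta_lr}$ for integers $|r|\le n$, with $\theta_l$ real and $|a_l|\le1$. Thus
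$$M(\boldsymbol\omega)=\sum_la_l\prod_j(\cos\theta_l+\mathrm i\,\omega_j\sin\theta_l).$$
For $\boldsymbol\omega=\mathbf u^\alpha\circ(\mathbf x+t\mathbf s)$, we have $|\omega_j|\le\frac12$ and $|\sum_j\operatorname{Im}\omega_j|\le\sqrt n/4$. Also
$$|\cos\theta+\mathrm i\,\omega_j\sin\theta|^2=1-(1-|\omega_j|^2)\sin^2\theta-2\operatorname{Im}\omega_j\sin\theta\cos\theta.$$
The squared modulus of each product is therefore at most
$$\exp\left(-\tfrac34n\sin^2\theta+\tfrac12\sqrt n\,|\sin\theta|\right)\le e^{1/12}.$$
Hence $|\varphi|\le Cmn$ on the disc.

By Cauchy's estimates, truncating $\varphi$ at degree $D=\lceil2\log_2n\rceil$ changes it by at most $Cmn2^{-D}\le Cm/n$ on $[-\frac18,\frac18]$. By (8), the truncated polynomial is bounded there by $Cm/\sqrt n$. Fact 7 completes the proof. ∎

Let $e_r(\mathbf a)=\sum_{|A|=r}a_A$ denote the elementary symmetric polynomial. We need two standard estimates for it.

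**LEMMA 5.** *Fix $r\ge1$.*

(a) *Let $\mathbf a\in\mathbb B^n$ have average component $\rho$, and let $\mathbf a'$ be either $\mathbf a$ or $\mathbf a$ with one component deleted. Then*
$$|r!\,n^{-r}e_r(\mathbf a')-\rho^r|\le C_rn^{-1/2}(|\rho|^r+n^{-r/4}).$$

(b) *If $r$ is odd, then $n^{r/2}\widehat M_r$ tends to a nonzero limit.*

*Proof.* For $N$ signs with sum $s$, the numbers $E_r=r!\,e_r$ satisfy
$$E_0=1,\qquad E_1=s,\qquad E_{r+1}=sE_r-r(N-r+1)E_{r-1}.\tag{9}$$
For $N\in\{n-1,n\}$, induction gives $E_r=s^r+\sum_{1\le l\le r/2}\mathcal O(n^l)s^{r-2l}$. Put $\theta=\max\{|\rho|,n^{-1/4}\}$. Then $|s/n-\rho|\le1/n\le n^{-1/2}\theta$ and $n^{-l}\le n^{-1/2}\theta^{2l}$. So $n^{-r}E_r=\rho^r+\mathcal O(n^{-1/2}\theta^r)$, which proves (a).

By (9), the coefficients of $n^{-r/2}E_r$, as a polynomial in $s/\sqrt n$, converge to those of the monic Hermite polynomial $\mathrm{He}_r$. For uniform $\sigma\in\mathbb B^n$ we have $\binom nr\widehat M_r=\mathbb E[M(\sigma)e_r(\sigma)]$. The central limit theorem and the boundedness of the moments of $s/\sqrt n$ give
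$$n^{r/2}\widehat M_r\to\mathbb E[\operatorname{sgn}(g)\,\mathrm{He}_r(g)]=\sqrt{2/\pi}\;\mathrm{He}_{r-1}(0),$$
where $g$ is standard normal. This is nonzero for odd $r$. ∎

**LEMMA 6.** *Fix an even $k\ge10$, and let $\sigma$ be uniform on $\mathbb B^n$. For large $n$ there are vectors $\mathbf s^1,\dots,\mathbf s^n$, depending on $\sigma$, such that*
$$\mathbb E\|\mathbf s^i\|_U\le Cn^{6/k}\sqrt m\quad\text{for all }i,\qquad\left|\frac1n\sum_i\mathbb E\langle\nabla G_i(\sigma/4),\mathbf s^i\rangle\right|\ge c\,m\,n^{1/2-4/k}.$$
*The constants depend only on $k$.*

*Proof.* We begin by removing the directions in which the sample is too concentrated. Let $\Sigma=U^TU$. The coefficient of $\sigma_j$ in $G_i(\sigma/2)$ is $\frac12\widehat M_1\Sigma_{ij}$. Parseval's identity, (8), and Lemma 5(b) give $\sum_j\Sigma_{ij}^2\le Cm^2$, so $\operatorname{tr}\Sigma^2\le Cm^2n$.

Put $L=n^{10/k}$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $Lm$, and let $Q=I-P$. Then, for all $\mathbf a\in\mathbb R^n$,
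$$\sum_\alpha\langle P\mathbf u^\alpha,\mathbf a\rangle^2\le Lm\|\mathbf a\|_2^2,\qquad\sum_\alpha\|Q\mathbf u^\alpha\|_2^2=\operatorname{tr}Q\Sigma\le\frac{\operatorname{tr}\Sigma^2}{Lm}\le\frac{Cmn}L.\tag{10}$$

Define
$$\rho_{\alpha\gamma}=\frac{\langle\mathbf u^\alpha,\mathbf u^\gamma\rangle}n,\qquad D_\alpha=\sum_\gamma\rho_{\alpha\gamma}^k\ge1,\qquad h_\alpha=n^{-k/2}e_k(\mathbf u^\alpha\circ\sigma),$$
and take
$$\mathbf s^i=\sum_\alpha\frac{u_i^\alpha h_\alpha}{D_\alpha}\,P\mathbf u^\alpha.$$
The divisor $D_\alpha$ discounts examples that have many close neighbours.

*The size of $\mathbf s^i$.* We have $\mathbb Eh_\alpha h_\gamma=n^{-k}e_k(\mathbf u^\alpha\circ\mathbf u^\gamma)$. Since $mn^{-k/4}\le1$, Lemma 5(a) gives $\sum_\gamma|\mathbb Eh_\alpha h_\gamma|\le CD_\alpha$. It follows that $\mathbb E(\sum_\alpha b_\alpha h_\alpha)^2\le C\sum_\alpha D_\alpha b_\alpha^2$ for all real $b_\alpha$. By (10),
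$$\mathbb E\langle\mathbf s^i,\mathbf a\rangle^2\le CLm$$
for every unit vector $\mathbf a$. The norm $\|\mathbf s^i\|_U$ is the largest absolute value among $n+m\le2n^2$ such inner products, each a polynomial of degree $k$ in $\sigma$. Fact 6 with $q=2k$ gives
$$\mathbb E\|\mathbf s^i\|_U\le C(2n^2)^{1/(2k)}\sqrt{Lm}\le Cn^{6/k}\sqrt m.$$

*The derivative along $\mathbf s^i$.* Only the terms of degree $k$ in $\partial_jG_i$ correlate with $h_\alpha$. Writing a subscript $-j$ for deletion of component $j$,
$$\mathbb E[h_\alpha\,\partial_jG_i(\sigma/4)]=4^{-k}n^{-k/2}\widehat M_{k+1}\sum_\gamma u_i^\gamma u_j^\gamma\,e_k\big((\mathbf u^\alpha\circ\mathbf u^\gamma)_{-j}\big).$$
Write the last factor as $(n^k/k!)(\rho_{\alpha\gamma}^k+\delta_{\alpha\gamma j})$. Averaging over $i$ turns $u_i^\alpha u_i^\gamma$ into $\rho_{\alpha\gamma}$, so
$$\frac1n\sum_i\mathbb E\langle\nabla G_i(\sigma/4),\mathbf s^i\rangle=\Gamma\sum_{\alpha,\gamma}\frac{\rho_{\alpha\gamma}}{D_\alpha}\cdot\frac1n\sum_ju_j^\gamma(P\mathbf u^\alpha)_j(\rho_{\alpha\gamma}^k+\delta_{\alpha\gamma j}).\tag{11}$$
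Here $\Gamma=4^{-k}n^{k/2+1}\widehat M_{k+1}/k!$, and $|\Gamma|\ge c\sqrt n$ by Lemma 5(b). We split the double sum into three parts.

First, $n^{-1}\|P\mathbf u^\alpha\|_1\le1$, and Lemma 5(a) gives $\sum_\gamma\max_j|\delta_{\alpha\gamma j}|\le Cn^{-1/2}D_\alpha$. The terms containing $\delta$ therefore contribute at most $Cmn^{-1/2}$ in absolute value.

In the remaining terms substitute $P=I-Q$. By (10) and the Cauchy–Schwarz inequality, the part containing $Q$ has absolute value at most
$$\sum_\alpha\frac{\|Q\mathbf u^\alpha\|_2}{\sqrt n}\sum_\gamma\frac{|\rho_{\alpha\gamma}|^{k+1}}{D_\alpha}\le\frac{Cm}{\sqrt L}=Cmn^{-5/k}.$$

The part containing $I$ is $\sum_{\alpha,\gamma}\rho_{\alpha\gamma}^{k+2}/D_\alpha$. Its terms are nonnegative, so no design can make them cancel. Hölder's inequality gives
$$\sum_\gamma\rho_{\alpha\gamma}^{k+2}\ge m^{-2/k}D_\alpha^{1+2/k}\ge n^{-4/k}D_\alpha.$$
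This part is thus at least $mn^{-4/k}$, which dominates the other two because $k\ge10$. Substitution in (11) proves the lemma. ∎

*Proof of Theorem 4.* By Proposition 1(b), we may assume $n\le m\le n^2$. Apply Lemma 4 at $\mathbf x=\sigma/4$ in the directions of Lemma 6, and average over $\sigma$ and $i$. This gives
$$c\,m\,n^{1/2-4/k}\le C\,\frac{m\log n}{\sqrt n}\,n^{6/k}\sqrt m.$$
Hence $m\ge cn^{2-20/k}/\log^2n$. Choosing $k>20/\varepsilon$ proves the first assertion.

If majority rule shatters an $m\times n$ sample, its transpose is universal, so $n\ge m^{2-o(1)}$. Conversely, Theorem 1 applied to the transpose shows that, for each fixed $0<\zeta<1$, a random sample of size $\lfloor(1-\zeta)\sqrt n/\kappa\rfloor$ is shattered with high probability. ∎

## 8. SUMMARY

Requiring the same random examples to serve every target changes each of the characteristic sample sizes by a power of $n$.

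| Property of a random sample | One target [9, 10, 14] | All targets |
|---|---|---|
| Majority rule ceases to be consistent | $n/(\pi\log n)$ | $\sqrt n/\kappa$ |
| The labels determine the target | at most $1.45n$ | $\mathcal O(n^{3/2})$ |
| Majority rule is exact and again consistent | $\pi n\log n$ | $\kappa^2n^2$ |

For one target, majority rule loses a logarithmic factor against exhaustive search. For all targets it loses a factor of at least $c\sqrt n$. For odd $n$, no other local rule attains high confidence with a smaller leading constant. For majority rule itself, no choice of examples lowers the exponent.

Three points remain unsettled. The constant $\kappa$ is determined by a variational formula, but we have only bracketed its numerical value. Theorem 2 is proved for odd $n$ and bounds the success probability by $\frac12+o(1)$, where we expect $o(1)$ for all $n$. Finally, the smallest universal sample has between $n^{2-o(1)}$ and $(\kappa^2+o(1))n^2$ examples, and we do not know whether its order is exactly $n^2$.

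## REFERENCES

1. J. Acharya, A. Bhattacharyya, and P. Kamath, Improved bounds for universal one-bit compressive sensing, *in* "Proceedings, IEEE International Symposium on Information Theory," pp. 2353–2357, 2017.
2. M. Aizenman, J. L. Lebowitz, and D. Ruelle, Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Comm. Math. Phys.* **112** (1987), 3–20.
3. N. Alon, Perturbed identity matrices have high rank: Proof and applications, *Combin. Probab. Comput.* **18** (2009), 3–15.
4. E. B. Baum and Y.-D. Lyuu, The transition to perfect generalization in perceptrons, *Neural Comput.* **3** (1991), 386–401.
5. S. Boucheron, G. Lugosi, and P. Massart, "Concentration Inequalities," Oxford Univ. Press, Oxford, 2013.
6. P. Carmona and Y. Hu, Universality in Sherrington–Kirkpatrick's spin glass model, *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006), 215–222.
7. S. Chatterjee, An error bound in the Sudakov–Fernique inequality, arXiv:math/0510424, 2005.
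8. A. Dembo, A. Montanari, and S. Sen, Extremal cuts of sparse random graphs, *Ann. Probab.* **45** (2017), 1190–1217.
9. S. C. Fang and S. S. Venkatesh, Learning binary perceptrons perfectly efficiently, *J. Comput. System Sci.* **52** (1996), 374–389.
10. S. C. Fang and S. S. Venkatesh, The capacity of majority rule, *Random Structures Algorithms* **12** (1998), 83–109.
11. L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors, *IEEE Trans. Inform. Theory* **59** (2013), 2082–2102.
12. C. Jones, K. Marwaha, J. S. Sandhu, and J. Shi, Random Max-CSPs inherit algorithmic hardness from spin glasses, arXiv:2210.03006, 2022.
13. L. Lovász, J. Spencer, and K. Vesztergombi, Discrepancy of set-systems and matrices, *European J. Combin.* **7** (1986), 151–160.
14. Y.-D. Lyuu and I. Rivin, Tight bounds on transition to perfect generalization in perceptrons, *Neural Comput.* **4** (1992), 854–862.
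15. A. Mazumdar and N. Sangwan, Exact recovery of sparse binary vectors from generalized linear measurements, arXiv:2502.16008, 2025.
16. R. O'Donnell, "Analysis of Boolean Functions," Cambridge Univ. Press, New York, 2014.
17. D. Panchenko, The Parisi formula for mixed $p$-spin models, *Ann. Probab.* **42** (2014), 946–958.
18. G. Pisier, "The Volume of Convex Bodies and Banach Space Geometry," Cambridge Univ. Press, Cambridge, 1989.
19. Y. Plan and R. Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach, *IEEE Trans. Inform. Theory* **59** (2013), 482–494.
20. J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* **289** (1985), 679–706.
21. M. Talagrand, The Parisi formula, *Ann. of Math.* **163** (2006), 221–263.
22. S. S. Venkatesh, On learning binary weights for majority functions, *in* "Proceedings, Fourth Workshop on Computational Learning Theory," Morgan Kaufmann, San Mateo, CA, 1991.
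23. L. R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inform. Theory* **20** (1974), 397–399.
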